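\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\lev}{\mathrm{lev}}

\title{The Price of Not-So-Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case cost of learning a translation-invariant kernel in high dimension. For arbitrary data in the unit ball, we give an algorithm that comes within $\eps$ of the best SVM margin of any kernel of bandwidth $R$, in time $\exp(\tilde O(R^2/\sqrt\eps))$ times a polynomial in the input size. Under the Gap Exponential Time Hypothesis, this exponent is optimal up to a logarithm. Selecting from data-independent random features costs $\exp(\Theta(R^2/\eps))$, so searching for features saves a square root in the dependence of the exponent on accuracy. For coarse approximation it saves nothing: reaching the best hard margin within a factor $\kappa\ge2$ costs $\exp(\Theta(R^2/\log\kappa))$ under the same hypothesis, and Gaussian random features attain this bound.
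\end{abstract}

\section{Introduction}

Should the features of a kernel machine be sampled, or searched for? Random Fourier features \cite{RR07} draw their frequencies without looking at the data. Bullins, Zhang and Zhang \cite{BZZ} proposed to place each frequency at a peak of the Fourier transform of the reweighted data, and proved that this converges to the margin-maximizing translation-invariant kernel. Their theorem assumes an oracle that finds an $\eps$-approximate global peak. For their implementation of the oracle, they prove efficient convergence only to local maxima.

This leaves open what the oracle costs, and whether searching has any worst-case advantage over drawing many random features and keeping the useful ones. We answer both questions, with upper and lower bounds whose exponents do not depend on the dimension.

The answer comes from a Taylor expansion. About $R^2/\eta^2$ guesses locate an unknown frequency of norm $R$ to within $\eta$ on most data points. A random feature at this distance from the peak loses $\eta^2$, and optimizing a quadratic model reduces the loss to $\eta^3$. Cubic models are NP-hard to optimize. Nevertheless, we show that a cubic term large enough to matter always exposes a way to reach the desired height, which brings the loss down to $\eta^4$. At fourth order, one can encode satisfiability.

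\subsection{Related Work}

Greedy methods for continuous families of kernels \cite{AHMP,BZZ} and for infinitely wide networks \cite{Bach} all rest on a non-convex search for one feature. Sinha and Duchi \cite{SD} avoid the search by reweighting a fixed random pool. Analyses of random features such as \cite{RR08,RuRo,LTOS} compete with a kernel or sampling distribution fixed in advance.

The closest dimension-free algorithm that we know of is due to Zhang, Lee, Wainwright and Jordan \cite{ZLWJ}. It optimizes an average of Lipschitz functions of $\ip{\omega,x_i}$ in time $\poly(n,d)\exp(\tilde O(R^2/\eps^2))$. An inverse-square exponent is essentially optimal for a ReLU \cite{GKMR} and, in terms of the margin, for halfspaces \cite{DKM}. We show that for smooth functions the power $2$ falls to $1/2$, provided that the output may be longer than the vector it competes with. Anandkumar and Ge \cite{AG} found a similar boundary between third and fourth order for \emph{local} optimality. Our guarantee is global.

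Prediction with an unrestricted hypothesis is a different task from finding a good kernel. It can be done with one fixed kernel at a large cost in margin \cite{SSS}, and its hardness rests on cryptographic assumptions \cite{BRST,SZB}.

Several of our tools are classical. We use the perceptron argument \cite{Nov}, and the idea of guessing one argument of a cubic form and treating the rest by semidefinite programming \cite{KN}. We also use a version of the principle that the third derivative of a non-negative function is controlled by its even derivatives, as in \cite{FP}. The reductions use one-in-three satisfiability \cite{Sch}, encoding by matrix rank \cite{IK}, and amplification by sums of equations \cite{HV}.

\subsection{Our Contributions}

Let $\gamma_R$ be the best margin of a kernel whose frequencies have norm at most $R$. Omitting polynomial factors, we prove the following costs.

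\begin{center}
\begin{tabular}{l|c|c}
Target & Random features & Best algorithm\\ \hline
margin $\gamma_R-\eps$ & $\exp\Theta(R^2/\eps)$ & $\exp\tilde\Theta(R^2/\sqrt\eps)$\\
hard margin $\gamma_R/\kappa$ & $\exp O(R^2/\log\kappa)$ & $\exp\Theta(R^2/\log\kappa)$
\end{tabular}
\end{center}

The main result is the algorithm in the upper right entry (Theorem~\ref{thm:main}). It needs no oracle and no distributional assumption. It applies to any average of ridge functions with four bounded derivatives. This includes the empirical risk of a smooth neuron under a smooth loss, and the greedy step for a two-layer network with a smooth activation.

Three qualifications apply. The algorithm competes with bandwidth $R$ but may return frequencies of norm $O(R/\eps)$; all our lower bounds allow frequencies of any norm. The lower bounds in the right column assume Gap-ETH, while the one for random features is unconditional. Finally, the lower bound $\exp\Omega(R^2/\sqrt\eps)$ is proved for kernel alignment and soft margins, and we do not prove it for hard margins.

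\section{Preliminaries}

\subsection{Dual Measures and the Margin}

The sample is $(x_i,y_i)_{i\le n}$, with $x_i\in\R^d$, $|x_i|\le1$ and $y_i\in\{\pm1\}$. Here $|\cdot|$ is the Euclidean norm. Throughout, $R\ge1$ and $0<\eps\le1/2$. By Bochner's theorem, a continuous translation-invariant kernel with unit diagonal has the form $\int\cos\ip{\omega,x-x'}\,d\lambda(\omega)$ for a symmetric probability measure $\lambda$, its \emph{dual measure}. Following \cite{BZZ}, the \emph{Fourier potential} of a weight vector $\alpha$ is
\[
v_\alpha(\omega)=\Big|\sum_{i}\alpha_iy_ie^{\iota\ip{\omega,x_i}}\Big|^2,\qquad \iota=\sqrt{-1}.
\]
Fix a non-empty closed convex set $\K$ of probability vectors, onto which we can project in polynomial time. The \emph{margin} of $\lambda$, and the best margin at bandwidth $R$, are
\[
\gamma(\lambda)=\min_{\alpha\in\K}\Big(\int v_\alpha\,d\lambda\Big)^{1/2},\qquad
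\gamma_R=\sup\{\gamma(\lambda):\lambda\text{ is supported on }|\omega|\le R\}.
\]
We write $\gamma_\infty$ for the supremum over all $\lambda$. The choice $\K_\nu=\{\alpha:\alpha_i\le1/(\nu n)\}$ gives the dual of the soft-margin SVM in its $\nu$-parameterization \cite{SSWB}. Its extremes are the \emph{hard margin} ($\nu=1/n$) and the square root of \emph{kernel alignment} ($\nu=1$). An offset corresponds to the extra constraint $\sum_i\alpha_iy_i=0$.

\subsection{Cosine Mixtures and Gaussian Shifts}

A \emph{mixture} is a function $f(x)=\E\cos(\ip{\omega,x}+\phi)$, where $(\omega,\phi)$ is random. Its \emph{value} is $\val(f)=\min_{\alpha\in\K}\sum_i\alpha_iy_if(x_i)$.

\begin{lemma}\label{lem:mix}
(i) If $f$ is a mixture and $\lambda$ is the symmetrized law of its frequency, then $\gamma(\lambda)\ge\val(f)$.
(ii) Every $\alpha\in\K$ satisfies $\max_{|\omega|\le R}v_\alpha(\omega)^{1/2}\ge\gamma_R$.
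(iii) Some mixture with frequencies of norm at most $R$ has value at least $\gamma_R$.
\end{lemma}

\begin{proof}
We have $v_\alpha(\omega)^{1/2}=\max_\phi\sum_i\alpha_iy_i\cos(\ip{\omega,x_i}+\phi)$. This and Jensen's inequality give (i). Part (ii) holds because a maximum is at least an average. Part (iii) follows from (ii) by the minimax theorem, applied to $\K$ and the compact convex hull of the vectors $(y_i\cos(\ip{\omega,x_i}+\phi))_{i\le n}$ with $|\omega|\le R$.
\end{proof}

Let $g\sim\mathcal N(0,\sigma^2I)$, and let $\rho_w$ be the density of the law of $w+g$ with respect to that of $g$. A direct computation and Cauchy--Schwarz give
\begin{equation}\label{eq:shift}
\E\rho_w(g)^2=e^{|w|^2/\sigma^2},\qquad
\Pr[g\in S]\ge\Pr[w+g\in S]^2\,e^{-|w|^2/\sigma^2}.
\end{equation}

\section{Algorithms}

\subsection{Finding a Global Fourier Peak}

We consider objectives
\begin{equation}\label{eq:F}
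F(\omega)=\sum_{i=1}^np_if_i(\ip{\omega,x_i}),\qquad |f_i^{(r)}|\le1\quad(0\le r\le4),
\end{equation}
where $p$ is a probability vector and $f_i\in C^4(\R)$. Peak finding is the case $p=\alpha$, $f_i(t)=y_i\cos(t+\phi)$.

Put $\|u\|_r=(\sum_ip_i|\ip{u,x_i}|^r)^{1/r}$. Let $H_b(u)=u^\top\nabla^2F(b)u$, and let $P_b$ be the orthogonal projection onto the positive eigenspaces of $\nabla^2F(b)$. The negative part of the Hessian is the form
\[
A_b(u)=H_b(P_bu)-H_b(u).
\]
It is positive semidefinite, and $A_b(u)\ge-H_b(u)$. For a large absolute constant $C_1$, set
\[
\eta=(\eps/C_1)^{1/4},\qquad k=\lceil R^2/\eta^2\rceil,\qquad J=\lceil\log_4(1/\eta)\rceil,\qquad L=24R^2/\eta^3,\qquad t_j=120\cdot2^{j/2}.
\]

The last step of the search replaces a point $c$ by a Gaussian centered at $c$. Its covariance is chosen by the concave program
\begin{equation}\label{eq:Psi}
\Psi(c)=F(c)+\max_{U\succeq0,\ \mathrm{tr}\,U\le L}\Big[\frac12\mathrm{tr}\big(U\nabla^2F(c)\big)-\frac18\sum_ip_i(x_i^\top Ux_i)^2\Big].
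\end{equation}
Projected gradient ascent solves it to accuracy $\eps$ in time $\poly(n,d,L/\eps)$.\footnote{We count real operations, with evaluation of the $f_i$ and their derivatives, Gaussian sampling and symmetric diagonalization as polynomial-time primitives. Exactness is only a convenience. An approximate diagonalization is an exact one of a nearby matrix, the vectors in the proof have length $\poly(R/\eps)$, and the estimates tolerate errors of size $\poly(\eps/R)$.}

Algorithm~\ref{alg:peak} describes one trial. Data indices $i$ are drawn from $p$, and all other discrete choices are uniform.

\begin{algorithm}[ht]
\caption{One trial of the peak search}\label{alg:peak}
\begin{algorithmic}[1]
\STATE \emph{Center.} Set $b=0$ and repeat the following at most $k+1$ times. Take a random number, between $0$ and $\lfloor R^2/\eta^8\rfloor$, of steps $b\leftarrow b+\eta^4\nabla F(b)$. With probability $1/2$, leave the loop. Otherwise set $b\leftarrow b\pm\eta Qx_i$, for a random sign, index $i$ and $Q\in\{I,P_b\}$.
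\STATE \emph{Geometry.} Draw $\Gamma$ from $\{\eps,2\eps,4\eps,\dots\}\cap(0,6R^2]$, and define a Hilbert norm by
\[
N(u)^2=\frac{|u|^2}{2R^2}+\frac{A_b(u)}{2\Gamma}.
\]
Find an $N$-orthonormal basis $e_1,\dots,e_d$ that diagonalizes the form $\|u\|_2^2$. Let $\lev(l)$ be the least $j\in\{0,\dots,J\}$ with $\|e_l\|_2^2>\eta^24^{-j}$, or $J+1$ if there is none.
\STATE \emph{Correction.} Set $z=0$ and repeat the following at most $2k$ times. With probability $1/2$, leave the loop. Otherwise, for a random sign, index $i$ and $j\in\{0,\dots,J+1\}$, set
\[
z\leftarrow z\pm\frac{\eta}{2R^2}\sum_{\lev(l)\ge j}\ip{e_l,x_i}e_l .
\]
\STATE \emph{Jump.} Draw $j\in\{-1,0,\dots,J\}$. If $j=-1$, set $w=z$. Otherwise set $w=k^{-1/2}\sum_{\lev(l)=j}\xi_le_l$, with independent standard Gaussians $\xi_l$.
\STATE \emph{Spread.} For each $c\in\{b,\,b+t_jw,\,b-t_jw\}$, find an $\eps$-optimal $U$ in \eqref{eq:Psi} and output a sample from $\mathcal N(c,U)$.
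\end{algorithmic}
\end{algorithm}

With lucky choices, Step 1 ends near the optimum, at a point whose gradient gives almost no progress towards it. If the Hessian gives none either, the remaining gap is due to the third derivative. Step 4 then jumps to a point where the third derivative has turned into positive curvature, and Step 5 exploits that curvature. The norm $N$ keeps the jump away from directions in which $F$ falls quickly.

\subsection{Learning the Kernel}

Algorithm~\ref{alg:kernel} is the no-regret scheme of \cite{BZZ}, adapted to our normalization.

\begin{algorithm}[ht]
\caption{Margin maximization with tolerance $\tau$}\label{alg:kernel}
\begin{algorithmic}[1]
\STATE Set $T=\lceil2n/\tau^2\rceil$ and choose any $\alpha_1\in\K$.
\FOR{$t=1,\dots,T$}
\STATE Obtain a frequency $\omega_t$ from a peak finder for $v_{\alpha_t}$.
\STATE Set $g_t(i)=y_i\cos(\ip{\omega_t,x_i}+\phi_t)$, with $\phi_t$ chosen so that $\ip{\alpha_t,g_t}=v_{\alpha_t}(\omega_t)^{1/2}$.
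\STATE Set $\alpha_{t+1}=\mathrm{Proj}_\K[\alpha_t-\sqrt{2/(nT)}\,g_t]$.
\ENDFOR
\STATE Sample $\lceil2\tau^{-2}\log(4n)\rceil$ rounds with replacement. Retry until their average $g_t$ is within $\tau$ of $\frac1T\sum_tg_t$ in every coordinate.
\RETURN the uniform mixture $\bar f$ of the sampled $(\omega_t,\phi_t)$, and its symmetrized frequency law $\bar\lambda$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:game}
If $v_{\alpha_t}(\omega_t)^{1/2}\ge\theta$ in every round, then $\gamma(\bar\lambda)\ge\val(\bar f)\ge\theta-2\tau$.
\end{lemma}

\begin{proof}
The set $\K$ has diameter at most $\sqrt2$, and $|g_t|\le\sqrt n$. Online gradient descent therefore has regret at most $\sqrt{2nT}\le\tau T$ \cite{Zin}. Hence $\frac1T\sum_t\ip{\alpha,g_t}\ge\theta-\tau$ for all $\alpha\in\K$. The sampling step loses another $\tau$, and each attempt succeeds with probability at least $1/2$ by Hoeffding's inequality. Now apply Lemma~\ref{lem:mix}(i).
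\end{proof}

\section{Theory}

\subsection{Global Convergence Without an Oracle}

\begin{theorem}[Main]\label{thm:main}
Let $F$ be as in \eqref{eq:F}. Algorithm~\ref{alg:peak} runs in time $\poly(n,d,R/\eps)$. With probability at least $(\eps/R)^{O(R^2/\sqrt\eps)}$, one of its outputs $\omega$ satisfies
\[
F(\omega)\ge\max_{|\omega'|\le R}F(\omega')-3\eps\qquad\text{and}\qquad|\omega|\le C_2R/\eps,
\]
where $C_2$ and the implied constant are absolute.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It gives an unconditional guarantee for kernel learning.

\begin{corollary}\label{cor:kernel}
For any sample and any $\K$, one can find, with probability $1-\delta$ and in time
\[
\poly(n,d)\cdot(R/\eps)^{O(R^2/\sqrt\eps)}\cdot\log(2/\delta),
\]
a translation-invariant kernel with margin at least $\gamma_R-\eps$. Its dual measure is supported on $O(\eps^{-2}\log(2n))$ frequencies of norm $O(R/\eps)$.
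\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:kernel} with $\tau=\eps/6$. In each round, and for each phase $\phi$ in a grid of spacing $\tau$, repeat Algorithm~\ref{alg:peak} with accuracy parameter $\tau$ enough times to make the failure probability at most $\delta/(2T)$. Keep the output with the largest potential among those of norm at most $C_2R/\tau$. By Lemma~\ref{lem:mix}(ii), it has $v_{\alpha_t}(\omega_t)^{1/2}\ge\gamma_R-4\tau$. Lemma~\ref{lem:game} finishes the proof.
\end{proof}

The longer frequencies cost only a polynomial factor in sample size. By contraction, mixtures of bandwidth $R'$ have Rademacher complexity at most $(R'+\pi)/\sqrt n$. For an i.i.d.\ sample and fixed $\theta>0$, the margin bound of \cite{KP} therefore gives, with probability $1-\delta$,
\[
\Pr[y\bar f(x)\le0]\le\frac1n\#\{i:y_i\bar f(x_i)\le\theta\}+O\Big(\frac{R}{\eps\theta\sqrt n}+\sqrt{\frac{\log(2/\delta)}n}\Big).
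\]

\subsection{Optimality of the Exponent}

We use the randomized Gap Exponential Time Hypothesis (Gap-ETH) \cite{Din,MR}. It asserts that there are $\delta_0,c_0>0$ with the following property. Call a 3-CNF formula with $m$ clauses \emph{far} if every assignment violates at least $\delta_0m$ clauses. Then no randomized algorithm distinguishes satisfiable formulas from far ones in time $O(2^{c_0m})$. Constants in our reductions may depend on $\delta_0$.

\begin{theorem}[Hardness at accuracy $\eps$]\label{thm:hard}
There is $c>0$ such that the following holds. Let $\K=\K_\nu$, where $1/\nu$ is a fixed positive integer. If $\eps\le c$ and $m\le cR^2/\sqrt\eps$, a formula with $m$ clauses can be converted in time $\poly(m/\eps)$ into a sample and a number $\theta$ such that
\[
\text{satisfiable}\ \Rightarrow\ \gamma_R\ge\theta,\qquad\qquad
\text{far}\ \Rightarrow\ \gamma_\infty<\theta-2\eps .
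\]
\end{theorem}

Take $m=\Theta(R^2/\sqrt\eps)$. Under Gap-ETH, no algorithm then finds Fourier features with margin $\gamma_R-\eps$ in time $\poly(n,d)\exp(o(R^2/\sqrt\eps))$. This remains true if $R$ is held fixed, or if $\eps\le c$ is held fixed. The case $\nu=1$ is the peak-finding problem itself. The proof is in Appendix~\ref{app:hard}.

\subsection{Searching Versus Sampling}

A \emph{pool} is a random set of frequencies drawn independently of the sample. A kernel is \emph{supported on the pool} if its dual measure is supported on these frequencies and their negatives. This allows any rule for selecting and reweighting the features, including that of \cite{SD}.

\begin{theorem}[Random features at accuracy $\eps$]\label{thm:pool}
\leavevmode
\begin{enumerate}
\item[(a)] For any sample and any $\K$, a pool of $O(n\eps^{-2}e^{R^2/\eps})$ draws from $\mathcal N(0,\eps I)$ supports a kernel of margin at least $\gamma_R-\eps$, with probability $0.9$.
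\item[(b)] There is $c>0$ such that for $R\ge10$, $\eps\le c$ and a suitable $d=\Theta(R^2/\eps)$, the following holds. For every distribution on pools of size at most $e^{cR^2/\eps}$ in $\R^d$, there is a sample of size $O(d)$ with $\gamma_R=1$ on which, with probability $0.9$, every kernel supported on the pool has margin less than $1-\eps$. This holds for every $\K_\nu$.
\end{enumerate}
\end{theorem}

For fixed $R$ and small $\eps$, searching is thus superpolynomially faster than sampling. The advantage disappears when a constant factor of the margin may be lost.

\begin{theorem}[Random features are optimal at factor $\kappa$]\label{thm:factor}
Consider the hard margin, and let $\kappa\ge2$.
\begin{enumerate}
\item[(a)] Given $0<\gamma\le\gamma_R$, one can find a kernel of margin at least $\gamma_R/\kappa$, with probability $0.8$, in time $\poly(n,d,\kappa/\gamma)\,e^{R^2/\log\kappa}$. It is supported on a pool drawn from $\mathcal N(0,(\log\kappa)I)$.
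\item[(b)] There is $c>0$ such that if $c^{-1}\log\kappa\le m\le cR^2/\log\kappa$, a formula with $m$ clauses can be converted in randomized time $\poly(m,\kappa)$ into a sample and a number $\theta\ge\kappa^{-O(1)}$ such that, with probability $0.9$,
\[
\text{satisfiable}\ \Rightarrow\ \gamma_R\ge\theta,\qquad\qquad
\text{far}\ \Rightarrow\ \gamma_\infty<\theta/(2\kappa).
\]
\end{enumerate}
\end{theorem}

If $\log\kappa=o(R)$ and $m=\Theta(R^2/\log\kappa)$, then $\poly(m,\kappa)=2^{o(m)}$. So under Gap-ETH the exponent in (a) cannot be replaced by $o(R^2/\log\kappa)$ anywhere in this range. Theorem~\ref{thm:pool} and part (a) are proved in Appendix~\ref{app:pool}, and part (b) in Appendix~\ref{app:hard}.

\section{Conclusion}

We have replaced the peak-finding assumption in Fourier kernel learning by an algorithm whose exponent is optimal up to a logarithm under Gap-ETH. Random features are already optimal for approximating the hard margin within a constant factor, and provably suboptimal for approximating the margin closely. It remains open to remove the logarithm, to obtain the same running time with output frequencies of norm at most $R$, and to extend Theorem~\ref{thm:hard} to hard margins.

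\appendix

\section{Proof of the Main Theorem}\label{app:main}

Let $\omega^*$ maximize $F$ on the ball of radius $R$, and put $G(c)=F(\omega^*)-F(c)\le2$. The letter $C$ denotes absolute constants that do not depend on $C_1$. We take $C_1\ge16$, so that $\eta\le1/2$.

Let $D_b[\cdot,\cdot,\cdot]$ be the third derivative of $F$ at $b$. Applying Taylor's theorem to each $f_i$, and then Cauchy--Schwarz, gives
\begin{align}
\big|F(b+v)-F(b)-\ip{\nabla F(b),v}-\tfrac12H_b(v)-\tfrac16D_b[v,v,v]\big|&\le\tfrac1{24}\|v\|_4^4,\label{eq:T1}\\
\big|H_{b+w}(u)-H_b(u)-D_b[w,u,u]\big|&\le\tfrac12\|w\|_4^2\|u\|_4^2,\label{eq:T2}\\
|D_b[u,u,u]|&\le\|u\|_2\|u\|_4^2.\label{eq:T3}
\end{align}
Also $|\nabla F(b)|\le1$ and $A_b(u)\le|u|^2$.

Call $u$ \emph{flat} if the indices $i$ with $|\ip{u,x_i}|>\eta$ have total $p$-weight at most $\zeta=\eta^5/R^4$. If $u$ is flat and $|u|^2\le2R^2$, then
\begin{equation}\label{eq:flat}
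\|u\|_4^4\le\eta^2\min\{\eta^2,\|u\|_2^2\}+4\eta^5\le3\eta^4 .
\end{equation}

\subsection{Good and Bad Centers}

Call $c$ \emph{good} if $\Psi(c)\ge F(\omega^*)-\eps$, and \emph{bad} otherwise. Since $\Psi\ge F$, a bad point has $G(c)>\eps$.

\begin{lemma}\label{lem:good}
If $c$ is good, then with probability at least $\eps/6$ the sample $\omega$ in Step 5 satisfies $F(\omega)\ge F(\omega^*)-3\eps$ and $|\omega-c|^2\le6L/\eps$.
\end{lemma}

\begin{proof}
For $u\sim\mathcal N(0,U)$, odd moments vanish and $\E\ip{u,x_i}^4=3(x_i^\top Ux_i)^2$. So \eqref{eq:T1} gives $\E F(c+u)\ge\Psi(c)-\eps$. A random variable in $[-1,1]$ is at least its mean minus $\eps$ with probability at least $\eps/(2+\eps)\ge\eps/3$. By Markov's inequality, $|u|^2>6L/\eps$ has probability at most $\eps/6$.
\end{proof}

\begin{lemma}\label{lem:bad}
Let $|u|^2\le8R^2$ and $m\ge\max\{\eta^3,\|u\|_4^2\}$.
\begin{enumerate}
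\item[(i)] If $c$ is bad, then $H_c(u)\le\frac32m\sqrt{G(c)}$.
\item[(ii)] If $b+w$ and $b-w$ are both bad, then
\[
D_b[w,u,u]\le A_b(u)+\tfrac32m\sqrt{2G(b)+A_b(w)+\tfrac1{12}\|w\|_4^4}+\tfrac12m\|w\|_4^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $t=2\sqrt{G(c)}/m\le3/\eta^3$. Then $U=tuu^\top$ is feasible in \eqref{eq:Psi}. Since $\Psi(c)\le F(\omega^*)$, we get $\frac t2H_c(u)-\frac18t^2m^2\le G(c)$, which rearranges to the claim.

(ii) Since $G(b-w)>0$, inequality \eqref{eq:T1} gives
\[
G(b+w)\le G(b+w)+G(b-w)\le2G(b)+A_b(w)+\tfrac1{12}\|w\|_4^4 .
\]
By \eqref{eq:T2}, $D_b[w,u,u]\le H_{b+w}(u)+A_b(u)+\frac12m\|w\|_4^2$. Apply (i) at $c=b+w$.
\end{proof}

\subsection{The Center}

\begin{lemma}\label{lem:center}
With probability at least $(\eta/R)^{Ck}$, Step 1 ends at a point $b$ such that $v=\omega^*-b$ satisfies
\[
|v|\le R,\qquad\ip{\nabla F(b),v}\le\eta^4,\qquad v\text{ and }P_bv\text{ are flat}.
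\]
\end{lemma}

\begin{proof}
Initially $|v|^2\le R^2$. We describe choices under which this quantity only decreases.

While $\ip{\nabla F(b),v}>\eta^4$, a gradient step lowers $|v|^2$ by at least $\eta^8$. So this inequality fails after at most $R^2/\eta^8$ steps. Suppose that the round draws exactly the number of steps after which it first fails.

If $v$ and $P_bv$ are now flat, suppose that the loop is left. Otherwise $Qv$ is not flat for some $Q\in\{I,P_b\}$. With probability at least $\zeta/8$, the loop continues and draws this $Q$, an index with $|\ip{Qv,x_i}|>\eta$, and the sign of $\ip{Qv,x_i}$. The update then lowers $|v|^2$ by at least $2\eta^2-\eta^2|Qx_i|^2\ge\eta^2$.

There can be at most $k$ such updates. Each round makes the required choices with conditional probability at least $\zeta/(8(1+R^2/\eta^8))\ge(\eta/R)^C$.
\end{proof}

Fix such a $b$. If it is good, Lemma~\ref{lem:good} applies. Assume from now on that it is bad, and write $A=A_b$, $D=D_b$ and $\Delta=G(b)>C_1\eta^4$.

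By \eqref{eq:flat} and Lemma~\ref{lem:bad}(i) with $m=2\eta^2$,
\[
H_b(v)=H_b(P_bv)-A(v)\le3\eta^2\sqrt\Delta-A(v).
\]
Substitute this into \eqref{eq:T1}, where $F(b+v)-F(b)=\Delta$. We obtain
\[
D[v,v,v]\ge6\Delta+3A(v)-9\eta^2\sqrt\Delta-7\eta^4\ge3\big(\Delta+A(v)\big).
\]
Since $\eps<\Delta+A(v)\le3R^2$, one of the $O(\log(R/\eps))$ choices in Step 2 satisfies $\Gamma/2\le\Delta+A(v)\le\Gamma$. Condition on this choice. Then
\begin{equation}\label{eq:cubic}
D[v,v,v]\ge\tfrac32\Gamma,\qquad N(v)\le1,\qquad\Gamma\ge\Delta>C_1\eta^4 .
\end{equation}

\subsection{Splitting the Cubic Term by Scale}

Since $|u|^2\le2R^2N(u)^2$, every data point satisfies
\begin{equation}\label{eq:dual}
\sum_l\ip{e_l,x_i}^2=\max_{N(u)\le1}\ip{u,x_i}^2\le2R^2 .
\end{equation}
Let $d_j$ be the number of basis vectors of level $j$, and put $d_{-1}=0$. Averaging \eqref{eq:dual} over $i$ gives $\sum_l\|e_l\|_2^2\le2R^2$. Hence
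\begin{equation}\label{eq:dims}
\sum_{j\le J}4^{-j}d_j\le2k .
\end{equation}
Let $\Pi_j$ be the $N$-orthogonal projection onto the span of the $e_l$ with $\lev(l)\ge j$. In particular $\Pi_0=I$.

\begin{lemma}\label{lem:z}
With probability at least $(\eta/R)^{Ck}$, Step 3 ends with $N(v-z)\le1$ and with $\Pi_j(v-z)$ flat for all $0\le j\le J+1$.
\end{lemma}

\begin{proof}
In the inner product of $N$, the vector $\sum_{\lev(l)\ge j}\ip{e_l,x_i}e_l$ represents the functional $u\mapsto\ip{\Pi_ju,x_i}$. By \eqref{eq:dual}, its squared $N$-norm is at most $2R^2$.

Suppose that $\Pi_j(v-z)$ is not flat. With probability at least $\zeta/(4(J+2))$, the loop continues and draws this $j$, an index with $|\ip{\Pi_j(v-z),x_i}|>\eta$, and the matching sign. The update then lowers $N(v-z)^2$ by at least $\eta^2/(2R^2)$. As $N(v)\le1$, at most $2k$ such updates are possible. Once all the projections are flat, the loop ends with probability at least $1/2$.
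\end{proof}

Fix such a $z$. Put $u_{-1}=v$ and $u_j=\Pi_j(v-z)$ for $0\le j\le J+1$. All these vectors are flat and have $N$-norm at most one. For $-1\le j\le J$, put
\[
w_j=u_j-u_{j+1},\qquad m_j=\max\big\{\eta^3,\ (\|u_j\|_4+\|u_{j+1}\|_4)^2\big\}.
\]
Thus $w_{-1}=z$ and $N(z)\le2$. For $j\ge0$, the vector $w_j$ lies in the span of level $j$, and $N(w_j)\le1$.

\begin{lemma}\label{lem:m}
We have $\sum_{j=-1}^J4^jm_j^2\le C\eta^4$. In particular $m_j\le C2^{-j}\eta^2$ and $\|w_j\|_4\le C\eta$.
\end{lemma}

\begin{proof}
Write $v-z=\sum_la_le_l$, with $\sum_la_l^2\le1$. If $\lev(l)\ge1$, then $\|e_l\|_2^2\le\eta^24^{1-\lev(l)}$. Since the basis diagonalizes $\|\cdot\|_2^2$,
\[
\sum_{j=1}^{J+1}4^j\|u_j\|_2^2=\sum_la_l^2\|e_l\|_2^2\sum_{j=1}^{\lev(l)}4^j\le\tfrac{16}3\eta^2 .
\]
Apply the first bound of \eqref{eq:flat} for $j\ge1$ and the second for $j\le0$. Using $4^J\le4/\eta$, we get $\sum_{j=-1}^{J+1}4^j\|u_j\|_4^4\le C\eta^4$. Finally, $m_j^2\le\eta^6+8\|u_j\|_4^4+8\|u_{j+1}\|_4^4$.
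\end{proof}

We have $\|u_{J+1}\|_2\le\eta2^{-J}$. So \eqref{eq:T3} gives
\[
|D[u_{J+1},u_{J+1},u_{J+1}]|\le\eta2^{-J}m_J\le C\eta^34^{-J}\le C\eta^4\le\Gamma/2
\]
when $C_1$ is large. By the symmetry of $D$,
\[
D[u_j,u_j,u_j]-D[u_{j+1},u_{j+1},u_{j+1}]=\frac12\sum_{u}D[w_j,u,u],
\]
where $u$ runs through the three vectors $u_j$, $u_{j+1}$ and $u_j+u_{j+1}$. Let $\hat u_j$ be the one giving the largest term. Summing over $j$ and using \eqref{eq:cubic}, we get
\begin{equation}\label{eq:sum}
\sum_{j=-1}^JD[w_j,\hat u_j,\hat u_j]\ge\tfrac23\Gamma .
\end{equation}
Moreover $\|\hat u_j\|_4^2\le m_j$ and $N(\hat u_j)\le2$. The latter implies $|\hat u_j|^2\le8R^2$ and $A(\hat u_j)\le8\Gamma$.

\subsection{One of the Jumps Succeeds}

Level $j$ may have dimension far larger than $k$, so we cannot afford to guess $w_j$ accurately. A noisy copy will be enough. For a suitable absolute constant $C_3$, independent of $C_1$, call $w$ a \emph{hint for level $j$} if
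\[
D[w,\hat u_j,\hat u_j]\ge D[w_j,\hat u_j,\hat u_j],\qquad
\|w\|_4\le C_3\eta,\qquad N(w)\le2+2\sqrt{d_j/k}.
\]

\begin{lemma}\label{lem:hint}
Given $j$, the vector $w$ of Step 4 is a hint for level $j$ with probability at least $e^{-k}/16$.
\end{lemma}

\begin{proof}
For $j=-1$ we have $w=w_{-1}$, which is a hint by Lemma~\ref{lem:m}. For $j\ge0$, let $g$ be the Gaussian vector of Step 4. Then $\E N(g)^2=d_j/k$, and \eqref{eq:dual} gives $\E\|g\|_4^4\le3(2R^2/k)^2\le12\eta^4$.

With probability at least $1/2$, both $N(g)^2\le4d_j/k$ and $\|g\|_4^4\le48\eta^4$. This event is invariant under $g\mapsto-g$. So with probability at least $1/4$ it holds together with $D[g,\hat u_j,\hat u_j]\ge0$, and then $w_j+g$ is a hint. Apply \eqref{eq:shift} in the coordinates $(e_l)_{\lev(l)=j}$, with $\sigma^2=1/k$ and a shift of length $N(w_j)\le1$.
\end{proof}

\begin{lemma}\label{lem:jump}
If $C_1$ is large enough, there is a level $j\in\{-1,\dots,J\}$ such that, for every hint $w$ for this level, one of $b\pm t_jw$ is good.
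\end{lemma}

\begin{proof}
Suppose that every level $j$ has a hint $w$ for which both points are bad. Apply Lemma~\ref{lem:bad}(ii) to $t_jw$, $\hat u_j$ and $m_j$, and divide by $t_j\ge1$. Since $G(b)\le\Gamma$ and $A(w)\le2\Gamma N(w)^2$, this gives
\[
D[w_j,\hat u_j,\hat u_j]\le\frac{8\Gamma}{t_j}+Cm_j\sqrt\Gamma\Big(1+\sqrt{d_j/k}\Big)+Cm_jt_j\eta^2 .
\]
We sum over $j$. First, $\sum_{j\ge-1}8/t_j\le1/3$. By Lemma~\ref{lem:m}, both $\sum_jm_j$ and $\sum_jm_jt_j$ are at most $C\eta^2$. By Cauchy--Schwarz, Lemma~\ref{lem:m} and \eqref{eq:dims},
\[
\sum_jm_j\sqrt{d_j/k}\le\Big(\sum_j4^jm_j^2\Big)^{1/2}\Big(\sum_j4^{-j}d_j/k\Big)^{1/2}\le C\eta^2 .
\]
Since $\Gamma>C_1\eta^4$, we conclude that
\[
\sum_jD[w_j,\hat u_j,\hat u_j]\le\frac\Gamma3+C\eta^2\sqrt\Gamma+C\eta^4\le\Gamma\Big(\frac13+\frac C{\sqrt{C_1}}+\frac C{C_1}\Big).
\]
For large $C_1$, this contradicts \eqref{eq:sum}.
\end{proof}

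\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiply the conditional probabilities of Lemma~\ref{lem:center}, the choice of $\Gamma$, Lemma~\ref{lem:z}, the choice of the level from Lemma~\ref{lem:jump}, Lemma~\ref{lem:hint} and Lemma~\ref{lem:good}. The product is at least $(\eta/R)^{O(k)}=(\eps/R)^{O(R^2/\sqrt\eps)}$.

On this event $|b|\le2R$. By \eqref{eq:dims}, a hint satisfies $|t_jw|=O(2^{3J/2}R)=O(R\eta^{-3/4})$. Step 5 moves a further distance of at most $\sqrt{6L/\eps}=O(R\eps^{-7/8})$. So the output has norm $O(R/\eps)$.

The trial consists of $\poly(R/\eps)$ vector updates and diagonalizations and three instances of \eqref{eq:Psi}, which gives the running time.
\end{proof}

\section{Proofs of the Hardness Results}\label{app:hard}

\subsection{Proof of Theorem~\ref{thm:hard}}

\paragraph{A linear system.} Let $\mathrm{One}$ denote the predicate that exactly one of three literals is true. A clause $\ell_1\vee\ell_2\vee\ell_3$ holds if and only if four fresh variables can be set so that
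\[
\mathrm{One}(\neg\ell_1,z_1,z_2),\qquad\mathrm{One}(z_2,\ell_2,z_3),\qquad\mathrm{One}(z_3,z_4,\neg\ell_3)
\]
all hold. Encode truth values by $\pm1$, and add one variable $s_0=1$. Each predicate becomes an equation $\pm s_a\pm s_{a'}\pm s_{a''}+s_0=0$. The equations are homogeneous, so the condition $s_0=1$ can be dropped.

We obtain $3m$ equations $\ip{h_r,s}=0$ in $d\le8m$ unknown signs, where each $h_r$ has four non-zero entries, all $\pm1$. If the formula is satisfiable, the system has a solution in $\{\pm1\}^d$. If it is far, every sign vector violates at least a $\delta_0/3$ fraction of the equations.

\paragraph{A penalty.} Choose an integer $q\ge10$, and let $\vartheta\in(0,1/2)$ satisfy $\cos\vartheta=1-1/q$. Thus $\vartheta^2=\Theta(1/q)$. Let $P$ be the average over $r$ of
\[
P_r(\omega)=1-\cos\ip{h_r,\omega}+\sum_{a\in\mathrm{supp}\,h_r}(\cos\omega_a-\cos\vartheta)^2\in[0,18].
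\]
If $s$ solves the system, then $P(\vartheta s)=0$.

Conversely, take any $\omega$, reduce its coordinates to $(-\pi,\pi]$, and let $s$ be their signs, with ties broken arbitrarily. Suppose that $P_r(\omega)<\vartheta^4/144$. Both $\cos(3\vartheta/4)-\cos\vartheta$ and $\cos\vartheta-\cos(5\vartheta/4)$ are at least $\vartheta^2/12$. Hence $|\omega_a-\vartheta s_a|<\vartheta/4$ on the support of $h_r$.

If $s$ violated equation $r$, we would have $|\ip{h_r,s}|\in\{2,4\}$, and so $\vartheta<|\ip{h_r,\omega}|<5\vartheta$. This would give $P_r(\omega)\ge1-\cos\vartheta>\vartheta^4/144$, a contradiction. For a far formula, therefore, $P\ge\delta_0\vartheta^4/432$ on all of $\R^d$.

\paragraph{The sample.} Expanding the squares writes $18-P_r(\omega)$ as
\[
(15-4\cos^2\vartheta)+\cos\ip{h_r,\omega}+\sum_{a\in\mathrm{supp}\,h_r}\big(2\cos\vartheta\cos\omega_a-\tfrac12\cos2\omega_a\big).
\]
So $18-P$ is a sum of terms $\beta\cos\ip{h,\omega}$ with $|h|\le2$ and total weight $Z=\sum|\beta|\le22$. For each term, include the points $\pm h/2$ with label $\mathrm{sign}\,\beta$ and multiplicity proportional to $|\beta|$. This takes $n=O(q^2m)$ points. For uniform $\alpha$,
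\[
v_\alpha(2\omega)^{1/2}=(18-P(\omega))/Z .
\]
Put $\theta=18/Z$ and $q=\lfloor c'/\sqrt\eps\rfloor$, with $c'$ small enough that $\delta_0\vartheta^4/(432\cdot22)>2\eps$. The frequency $2\vartheta s$ has squared norm at most $32\vartheta^2m$, which is at most $R^2$ when $c$ is small. This proves the theorem for $\nu=1$.

For other $\nu$, add $(1/\nu-1)n$ copies of the example $(0,+1)$. The uniform weights on the original points belong to $\K_\nu$, so the bound for far formulas persists. In the satisfiable case, let $f(x)=\cos\ip{2\vartheta s,x}$. Then $\val(f)$ is the average of the $n$ smallest numbers $y_if(x_i)$. The new points have the largest possible value, $1$, so $\val(f)=\theta$. Lemma~\ref{lem:mix}(i) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:factor}(b)}

Choose an integer $\ell=\Theta(\log\kappa)$ with $e^{-\delta_0\ell/4}+2^{-\ell}<1/(2\kappa)$, and put $\theta=4^{-\ell}$. For small $c$ we have $\ell\le m$. Repeat fewer than $\ell$ clauses so that the clauses split into $\ell$ groups of equal size. For a far formula, every assignment still violates at least a $\delta_0/2$ fraction of them.

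\paragraph{Tests for one clause.} Work over $\mathbb F_2$. Let $c_1,c_2,c_3$ indicate which literals of the clause are false; these are affine functions of the variables. The matrix
\[
B=\begin{pmatrix}c_1&1&0\\0&c_2&1\\0&0&c_3\end{pmatrix}
\]
has rank $2$ if the clause is satisfied, and rank $3$ otherwise. Give the clause seven private variables $a,b\in\mathbb F_2^3$ and $e\in\mathbb F_2$. For $s,t\in\mathbb F_2^3$, define the test
\[
\chi_{s,t}=(-1)^{s^\top Bt+s^\top a+b^\top t+e}.
\]
For fixed $s,t$, this is a signed parity of at most ten variables. It has two properties.

First, for every assignment, averaging over $s$ shows that
\[
|\E_{s,t}\chi_{s,t}|\le\Pr_t[Bt=a]\le2^{-\mathrm{rank}B}.
\]

Second, suppose that the clause is satisfied. Draw $s',t'$ uniformly, and set $a=Bt'$, $b=B^\top s'$ and $e=s'^\top Bt'$. The exponent becomes $(s+s')^\top B(t+t')$. So \emph{every} test has expectation exactly $1/4$.

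\paragraph{Product tests.} Choose independently a uniform clause from each group and a uniform test for it, and multiply the $\ell$ tests. The product has the form $y\,(-1)^{\sum_{j\in S}X_j}$ with $|S|\le10\ell$. Here $X\in\{0,1\}^d$ lists all the $d\le17m$ variables.

Suppose that the formula is far, and let $\delta_g$ be the fraction of group $g$ violated by $X$. The expected product has absolute value at most
\[
\prod_g\tfrac14(1-\delta_g/2)\le4^{-\ell}e^{-\delta_0\ell/4}.
\]
Sample $O(64^\ell m)$ product tests. By Hoeffding's inequality and a union bound over $X$, with probability $0.9$ every empirical average is within $8^{-\ell}$ of its mean. All the empirical averages are then less than $\theta/(2\kappa)$ in absolute value.

\paragraph{The sample.} For each sampled test $(S,y)$, include with label $y$ every point of $\{0,\pm1\}^d/\sqrt{10\ell}$ whose support is $S$. There are $m\kappa^{O(1)}$ points, all in the unit ball. Let $\alpha$ choose a uniform test and then a uniform point of that test. Then
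\[
v_\alpha(\sqrt{10\ell}\,\omega)^{1/2}=\Big|\E_{(S,y)}\ y\prod_{j\in S}\cos\omega_j\Big| .
\]
The expression inside is multilinear in the numbers $\cos\omega_j\in[-1,1]$, so its absolute value is largest at a vertex of the cube. At a vertex it is one of the empirical averages above. Hence $\gamma_\infty<\theta/(2\kappa)$ for a far formula.

If the formula is satisfiable, fix a satisfying assignment and draw the private variables as above, independently for different clauses. Take the frequency $\omega=\pi\sqrt{10\ell}\,X$. At each sample point, $y\cos\ip{\omega,x}$ equals the corresponding product test. Its $\ell$ factors come from different clauses, so its expectation is $4^{-\ell}$. Finally $|\omega|^2\le170\pi^2\ell m\le R^2$ when $c$ is small. Lemma~\ref{lem:mix}(i) gives $\gamma_R\ge\theta$. \qed

\section{Proofs for Random Features}\label{app:pool}

\subsection{Upper Bounds}

Let $f(x)=\E\cos(\ip{\omega,x}+\phi)$ be the mixture from Lemma~\ref{lem:mix}(iii). We smooth its frequencies and then use importance sampling, as in \cite{RR08}.

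\begin{lemma}\label{lem:imp}
Let $\sigma,\tau>0$, and draw $M\ge10(n+1)\tau^{-2}e^{R^2/\sigma^2}$ frequencies from $\mathcal N(0,\sigma^2I)$. With probability $0.9$, there are a mixture $\hat f$ on these frequencies and a number $0\le W\le1+\tau$ such that
\[
\big|W\hat f(x_i)-e^{-\sigma^2|x_i|^2/2}f(x_i)\big|\le\tau\qquad\text{for all }i .
\]
\end{lemma}

\begin{proof}
Put $h(g)=\E_{\omega,\phi}[e^{\iota\phi}\rho_\omega(g)]$. For $g\sim\mathcal N(0,\sigma^2I)$, we have $\E|h(g)|\le1$, and $\E|h(g)|^2\le e^{R^2/\sigma^2}$ by \eqref{eq:shift}. Moreover,
\[
\E\,\mathrm{Re}\big[h(g)e^{\iota\ip{g,x}}\big]=\E\cos(\ip{\omega+g,x}+\phi)=e^{-\sigma^2|x|^2/2}f(x).
\]
For the draws $g_1,\dots,g_M$, put $W=\frac1M\sum_j|h(g_j)|$. Let $\hat f$ give $g_j$ the phase $\arg h(g_j)$ and weight proportional to $|h(g_j)|$; if $W=0$, choose $\hat f$ arbitrarily. Then $W\hat f(x)=\frac1M\sum_j\mathrm{Re}[h(g_j)e^{\iota\ip{g_j,x}}]$. Apply Chebyshev's inequality to $W$ and to the $n$ numbers $W\hat f(x_i)$.
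\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}(a)]
We may assume $\gamma_R>\eps$. Take $\sigma^2=\eps$ and $\tau=\eps/4$. Smoothing changes each $f(x_i)$ by at most $\eps/2$. Hence $\val(\hat f)\ge(\gamma_R-3\eps/4)/(1+\eps/4)\ge\gamma_R-\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}(a)]
For the hard margin, $y_if(x_i)\ge\gamma_R$ for every $i$. Take $\sigma^2=\log\kappa$ and $\tau=\gamma/(10\kappa)\le1/20$. The smoothing factor is at least $\kappa^{-1/2}\ge\sqrt2/\kappa$, so
\[
\val(\hat f)\ge\frac{\sqrt2-0.1}{1.05}\cdot\frac{\gamma_R}\kappa\ge\frac{5\gamma_R}{4\kappa}.
\]
For every $\alpha$, the pool therefore contains a frequency with $v_\alpha^{1/2}\ge5\gamma_R/(4\kappa)$. Run Algorithm~\ref{alg:kernel} with tolerance $\gamma/(8\kappa)$, scanning the pool in each round, and apply Lemma~\ref{lem:game}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pool}(b)}

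Let $q$ be the largest even integer with $32q^2\eps<1$. Put $r=\lfloor q^2R^2/80\rfloor=\Theta(R^2/\eps)$, and work in $\R^{r+1}$ with standard basis $\mathbf e_0,\dots,\mathbf e_r$. For $s\in\{\pm1\}^r$, the sample consists of:
\begin{itemize}
\item $4r$ copies of the origin, with label $+1$;
\item $r$ copies of each of $\pm\mathbf e_0/2$, with label $-1$;
\item the $2r$ points $\pm(\mathbf e_a-s_a\mathbf e_0/q)/2$, $1\le a\le r$, with label $+1$.
\end{itemize}
For uniform $\alpha$,
\[
v_\alpha(2\omega)^{1/2}=\frac12-\frac14\cos\omega_0+\frac1{4r}\sum_{a=1}^r\cos(\omega_a-s_a\omega_0/q).
\]
With $\omega_0=\pi$ and $\omega_a=\pi s_a/q$, every example has $y\cos\ip{2\omega,x}=1$. Also $|2\omega|^2=4\pi^2(1+r/q^2)\le R^2$. Thus $\gamma_R=1$.

Now fix any $\omega$, and draw $s$ uniformly. If $\cos\omega_0>0$, then $v_\alpha(2\omega)^{1/2}\le3/4$. Otherwise $\omega_0$ is at distance at least $\pi/2$ from $2\pi\mathbb Z$. Since $q$ is even, $2\omega_0/q$ is then at distance at least $\pi/q$ from $2\pi\mathbb Z$. For each $a$, at least one value of $s_a$ therefore puts $\omega_a-s_a\omega_0/q$ at distance at least $\pi/(2q)$ from $2\pi\mathbb Z$. The corresponding cosine is at most $1-1/(2q^2)$.

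By Hoeffding's inequality, this happens for at least $r/4$ coordinates, except with probability $e^{-r/8}$. In that case $v_\alpha(2\omega)^{1/2}\le1-1/(32q^2)<1-\eps$.

Take a union bound over a pool of size at most $e^{r/8}/10$, and then fix $s$ by averaging. With probability $0.9$, every frequency in the pool has $v_\alpha^{1/2}<1-\eps$. The potential is even, and the uniform weights belong to every $\K_\nu$. So every kernel supported on the pool has margin less than $1-\eps$. \qed

\end{document}
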